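# How Many States Does an Omnipredictor Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An omnipredictor issues one prediction per input, from which a near-optimal action can be derived for every loss in a family. Gopalan, Kalai, Reingold, Sharan and Wieder build omnipredictors by partitioning the domain into states. They use $\exp(\tilde O(l))$ states for $l$ labels, and $\exp(\tilde O(1/\epsilon))$ states for labels in $[0,1]$ and error $\epsilon$.

We determine the optimal number of states in both settings, up to a constant factor in the exponent. It is $\binom{l+\lceil 1/\epsilon^2\rceil}{l}^{\Theta(1)}$ for $l$ labels and $\exp(\Theta(\epsilon^{-2/3}))$ for real labels. For losses that are convex in the label it is $\exp(\Theta(\epsilon^{-1/2}))$. The two real-valued bounds lie below the approximate-rank barriers that govern earlier constructions. For an arbitrary metric space of labels, we characterize the exponent in terms of packing numbers, up to logarithmic factors.

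The upper bounds use deterministic partitions and best responses, and compete with all hypotheses at once. The lower bounds allow randomized predictors and arbitrary post-processing, and already hold against coordinate functions.

## 1 Introduction

Suppose a forecaster serves many decision makers. For each input $x$ she publishes one message from a fixed menu, and each decision maker turns the message into an action. A shop decides how much stock to order and an insurer sets a price. Neither has told the forecaster what its loss function is. How long must the message be?

Gopalan, Kalai, Reingold, Sharan and Wieder [1] formalized this task as *omniprediction*. Their solution partitions the domain into *states* and reports the label distribution of the state containing $x$. If the partition is multicalibrated [2] for a class $\mathcal C$, then the best response to the report competes with $\mathcal C$ on every convex Lipschitz loss.

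For binary labels this partition is small. For $l$ labels it has $\exp(O(l\log(l/\epsilon)))$ states, given a weak learner with polynomial advantage [1, Theorems 8.1 and 9.2]. Real labels are handled by taking $l\approx1/\epsilon$.

Gopalan, Okoroafor, Raghavendra, Shetty and Singhal [3] sought shorter predictions for real labels by reporting the expectations of a few *sufficient statistics*. The number needed is an approximate rank. It is $\Theta(1/\epsilon)$ for losses that are Lipschitz in the label, and $\tilde\Theta(\epsilon^{-2/3})$ if they are also convex in the label. These bounds are tight for that representation. They leave open how short the prediction of an arbitrary omnipredictor can be.

### 1.1 Omnipredictors of optimal size

Let the labels lie in a compact metric space $\mathcal Y$ of diameter $1$. Let $\mathcal L(\mathcal Y)$ consist of the losses $\ell:\mathcal Y\times[-1,1]\to\mathbb R$ that are $1$-Lipschitz in the label, and continuous and convex in the action. Let $m(\mathcal Y,\epsilon)$ be the number of states that an $\epsilon$-omnipredictor for $\mathcal L(\mathcal Y)$ needs, in the worst case over distributions and hypothesis classes.

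Write $N(r)$ for the largest number of labels at pairwise distance at least $r$, and put
$$\Psi(a,b)=\ln\binom{a+b}{a}.$$

**Theorem 1.1.** *The following hold for all sufficiently small $\epsilon$.*

1. *For $l\ge2$ labels at pairwise distance $1$,* $\ \ln m=\Theta\big(\Psi(l,\lceil\epsilon^{-2}\rceil)\big)$.
2. *For $\mathcal Y=[0,1]$,* $\ \ln m=\Theta(\epsilon^{-2/3})$. *For $[0,1]^d$ with the $\ell_\infty$ metric,* $\ \ln m=\Theta_d(\epsilon^{-2d/(d+2)})$.
3. *For any $\mathcal Y$, let $\Lambda(\epsilon)=\max_{\epsilon\le r\le1}\Psi(N(r),\lceil r^2/\epsilon^2\rceil)$. There is an absolute constant $C$ such that*
$$\Lambda(C\epsilon)/C\ \le\ \ln m(\mathcal Y,\epsilon)\ \le\ C\log^3(1/\epsilon)\,\Lambda(\epsilon/C).$$

**The multi-class setting.** Exponential dependence on $l$ is necessary up to $l\approx\epsilon^{-2}$. Beyond that point it can be removed, and for $l\ge\epsilon^{-3}$ the answer is $l^{\Theta(1/\epsilon^2)}$. No omnipredictor construction, efficient or otherwise, can guarantee $\mathrm{poly}(l,1/\epsilon)$ states.

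**The real-valued setting.** The exponent $1/\epsilon$ improves to $\epsilon^{-2/3}$ and no further. Section 6 treats two other families of losses. The table gives the logarithm of the number of states, which is the length of a prediction.

| Labels and losses | Earlier upper bound | This paper |
|---|---|---|
| $l$ labels, convex in the action | $O(l\log(l/\epsilon))$ [1] | $\Theta(\Psi(l,\lceil\epsilon^{-2}\rceil))$ |
| $[0,1]$, Lipschitz in the label, convex in the action | $\tilde O(1/\epsilon)$ [1] | $\Theta(\epsilon^{-2/3})$ |
| $[0,1]$, Lipschitz and convex in the label | $\tilde O(\epsilon^{-2/3})$ [3] | $\Theta(\epsilon^{-1/2})$ |
| $[0,1]$, Lipschitz in the label, $K$ actions | $\tilde O(1/\epsilon)$ [3] | $\Theta(\min\{(\epsilon^{-2}\ln K)^{1/3},\,1/\epsilon\})$ |

**Omniprediction versus multicalibration.** Real-valued multicalibration with error $\alpha$, as defined in [1], can require $\exp(\Omega(1/\alpha))$ states (Theorem 6.3). So omniprediction is strictly cheaper than multicalibration at the same accuracy. However, any omnipredictor can be compressed to the optimal size after it has been learned (Corollary 4.6).

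Our results concern the number of states. We do not improve the running time of [1], and we do not determine the constants in the exponents.

### 1.2 Technical overview

Consider real labels and a budget of $O(k)$ bits.

1. **Describe the distribution coarsely.** The first $O(k)$ bits locate the conditional distribution of the label to within about $1/k$ in earthmover distance. Stopping here would give $k=1/\epsilon$.
2. **Split on covariance.** In each state, find a subset that has large covariance with a Lipschitz function of the label, and split on it. Every split uses up some of the remaining information about the label. After $k$ rounds the distribution may still be uncertain to within $1/k$, but each *single* Lipschitz statistic fluctuates by only $k^{-3/2}$.
3. **Use convexity.** A loss involves one statistic for each action. For a convex loss, three actions from each of a geometric sequence of sublevel sets control all the others. Hence the excess loss is $O(k^{-3/2})$.

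The lower bound mirrors this calculation. We construct a distribution in which each of $k$ coordinates of $x$ moves a different Lipschitz statistic by $k^{-3/2}$. An omnipredictor must then retain a constant amount of information about each coordinate.

### 1.3 Organization of this paper

Section 2 discusses related work and Section 3 fixes notation. Sections 4 and 5 prove the upper and lower bounds of Theorem 1.1. Section 6 treats other losses and multicalibration.

## 2 Related work

**Omniprediction beyond binary labels.** The closest works are [1] and [3]. The rank lower bounds of [3] concern fixed linear statistics that approximate every expected loss on every label distribution. We avoid them because our states are nonlinear in the label distribution and may be adapted to the data.

Other recent work bounds the sample complexity of multi-class omniprediction [4, 5, 6], or the number of linear scores that an omnipredictor uses [7]. Casacuberta et al. [8] show that an omnipredictor need not satisfy any multigroup fairness condition. None of these results determines the number of states.

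**Communication and sketching.** A state is a one-way message to a receiver who holds the loss. Sending $O(1/\epsilon^2)$ sampled labels is a classical way to sparsify a distribution [9]. It suggests the multi-class upper bound, though only for randomized predictors. Similar trade-offs between dimension and accuracy arise in sketching inner products [10, 11].

Gopalan, Meka, Raghavendra, Singhal and Wigderson [12] study the interactive estimation of one expectation under two parties' distributions. The exponent $2/3$ appears there for the greater-than function, through a similar balance between a coarse description and sampling. Our partitions are deterministic, and they must support optimization over a continuum of actions without interaction.

**Techniques.** Splitting until a potential stops moving is the method of weak regularity [13] and of the algorithm in [1]. Eldan [14] uses an entropy budget to obtain components with small covariance. We combine this idea with chaining [15]. The lower bounds use the information argument for random access codes [16] and a second-moment form of Wyner's soft covering [17].

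## 3 Notation and Preliminaries

Let $\mathcal D$ be a distribution on $\mathcal X\times\mathcal Y$. Random variables are in boldface, and $\ln$, entropy $H$ and mutual information $I$ use base $e$. For $S\subseteq\mathcal X$, let $\mathcal D_S$ be $\mathcal D$ conditioned on $\mathbf x\in S$. All sets and functions are measurable, and we ignore states of probability zero.

**Definition 3.1.** A *predictor with $m$ states* is a possibly randomized map $f$ from $\mathcal X$ to a set of size $m$. It is an $(\mathcal L,\mathcal C,\epsilon)$-*omnipredictor* if for each $\ell\in\mathcal L$ there is a post-processing function $k_\ell$ with
$$\mathbf E[\ell(\mathbf y,k_\ell(f(\mathbf x)))]\le\inf_{c\in\mathcal C}\mathbf E[\ell(\mathbf y,c(\mathbf x))]+\epsilon .$$

Thus $m(\mathcal Y,\epsilon)$ is the least $m$ such that, for all $\mathcal X,\mathcal D,\mathcal C$, some $(\mathcal L(\mathcal Y),\mathcal C,\epsilon)$-omnipredictor has $m$ states.

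The multi-class losses of [1] fit this framework. If $\ell$ is $B$-Lipschitz in $t\in[-1,1]$, then $(\ell(y,t)-\ell(y,0))/2B$ is $1$-Lipschitz in $y$ for the discrete metric. Subtracting $\ell(y,0)$ does not affect comparisons between actions.

The *regret* of a state $S$ is
$$\mathrm{reg}_\ell(S)=\min_t\mathbf E_{\mathcal D_S}[\ell(\mathbf y,t)]-\mathbf E_{\mathbf x\sim\mathcal D_S}\Big[\min_t\mathbf E[\ell(\mathbf y,t)\mid\mathbf x]\Big].$$
A partition $\mathcal S$ is *$\epsilon$-sufficient* for $\mathcal L$ if $\sum_{S\in\mathcal S}\mathcal D(S)\,\mathrm{reg}_\ell(S)\le\epsilon$ for all $\ell\in\mathcal L$. Its canonical predictor, which reports the label distribution of each state, is then an $(\mathcal L,\mathcal C,\epsilon)$-omnipredictor for *every* $\mathcal C$. The post-processing is the best response.

The function $\Psi$ is symmetric and increasing. For positive integers $a,b,s$,
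$$a\ln(1+b/a)\le\Psi(a,b)\le a\ln\big(e(1+b/a)\big),\qquad\Psi(a,sb)\le s\,\Psi(a,b).\tag{1}$$
The last inequality follows from $\binom{a+b}{a}=\prod_{i\le a}(1+b/i)$.

We use Pinsker's inequality $\|p-q\|_1^2\le2\,\mathrm{KL}(p\|q)$ and two cited results.

- **Šidák [18].** The standard Gaussian measure of an intersection of centrally symmetric slabs is at least the product of their measures.
- **Bronshtein [19].** The convex $1$-Lipschitz functions $[0,1]\to[0,1]$ have an $\epsilon$-cover in the supremum norm of size $\exp(O(\epsilon^{-1/2}))$.

## 4 Small partitions for convex loss minimization

The main result of this section divides the error among the distance scales of $\mathcal Y$.

**Theorem 4.1.** *Let $J\ge1$ be an integer such that either $2^{-J}\le\epsilon$ or all distances in $\mathcal Y$ are at least $2^{-J}$. Let $\epsilon_1,\dots,\epsilon_J>0$ sum to at most $\epsilon$, and put*
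$$n_j=\lceil4^{-j}/\epsilon_j^2\rceil,\qquad\Psi_j=\Psi(N(2^{-j}),n_j).$$
*Every distribution has a partition $\mathcal S$ that is $O(\epsilon)$-sufficient for $\mathcal L(\mathcal Y)$ and satisfies $\ln|\mathcal S|\le2\sum_j\Psi_j$. The hidden constant is absolute.*

### 4.1 Loss minimization through normalized covariance

**Definition 4.2.** The *spread* of a state $S$ is
$$\rho(S)=\sup_{A,\phi}\frac{\big|\mathbf{Cov}_{\mathcal D_S}[\mathbb 1_A(\mathbf x),\phi(\mathbf y)]\big|}{\sqrt{\mathcal D_S(A)}},$$
where $A$ ranges over subsets of $S$ of positive probability and $\phi$ over $1$-Lipschitz functions on $\mathcal Y$.

The next lemma is the only place where convexity in the action is used.

**Lemma 4.3.** *For every $\ell\in\mathcal L(\mathcal Y)$, we have $\mathrm{reg}_\ell(S)\le160\,\rho(S)$.*

*Proof.* Work under $\mathcal D_S$ and fix any $\rho>\rho(S)$. Put
$$L_x(t)=\mathbf E[\ell(\mathbf y,t)\mid x],\qquad\bar L(t)=\mathbf E[L_{\mathbf x}(t)],\qquad Z_t=L_{\mathbf x}(t)-\bar L(t).$$
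Since $\ell(\cdot,t)$ is $1$-Lipschitz, every fixed $t$ and every event $A$ determined by $\mathbf x$ satisfy
$$|\mathbf E[Z_t\mathbb 1_A]|\le\rho\sqrt{\Pr[A]},\qquad\mathbf E[|Z_t|\mathbb 1_A]\le2\rho\sqrt{\Pr[A]}.\tag{2}$$
The second bound follows from the first by dividing $A$ according to the sign of $Z_t$.

Subtract a constant from $\ell$ so that $\min\bar L=\bar L(t_0)=0$. Let $t_x$ be the smallest minimizer of $L_x$. The regret is then $\mathbf E[-L_{\mathbf x}(t_{\mathbf x})]$. For $j\ge0$ let $I_j$ be the interval $\{t:\bar L(t)\le2^j\rho\}$, and let $I_{-1}=\emptyset$. Let $A_j$ be the event that $t_{\mathbf x}\in I_j\setminus I_{j-1}$.

*The event $A_j$ is unlikely.* Let $j\ge1$. On $A_j$, some endpoint $v$ of $I_{j-1}$ lies between $t_0$ and $t_{\mathbf x}$. Continuity gives $\bar L(v)=2^{j-1}\rho$, and convexity gives $L_{\mathbf x}(v)\le L_{\mathbf x}(t_0)$.

Fix such an endpoint, and let $F$ be the event $L_{\mathbf x}(v)\le L_{\mathbf x}(t_0)$. On $F$ we have $Z_{t_0}-Z_v\ge2^{j-1}\rho$. By (2),
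$$2^{j-1}\rho\Pr[F]\le2\rho\sqrt{\Pr[F]}.$$
There are two endpoints, so $\Pr[A_j]\le32\cdot4^{-j}$. This bound also holds for $j=0$.

*The gain on $A_j$ is small.* Write $I_j=[a,b]$, with midpoint $\mu$. For $t\in[\mu,b]$, convexity gives
$$L_x(t)\ge(1+\theta)L_x(\mu)-\theta L_x(a)\quad\text{for some }\theta\in[0,1].$$
The same holds on $[a,\mu]$ with $b$ in place of $a$. Since $0\le\bar L\le2^j\rho$ on $I_j$, on $A_j$ we have
$$-L_{\mathbf x}(t_{\mathbf x})\le2^j\rho+2|Z_\mu|+|Z_a|+|Z_b|.$$
Applying (2) again,
$$\mathbf E[-L_{\mathbf x}(t_{\mathbf x})\mathbb 1_{A_j}]\le2^j\rho\Pr[A_j]+8\rho\sqrt{\Pr[A_j]}\le80\cdot2^{-j}\rho .$$
Sum over $j\ge0$ and let $\rho$ decrease to $\rho(S)$. ∎

### 4.2 Rounding and splitting

The first operation rounds a distribution, with error measured in relative entropy.

**Lemma 4.4.** *For positive integers $N,n$ there is a map $p\mapsto q(p)$ on distributions over $[N]$ that takes at most $e^{\Psi(N,n)}$ values and satisfies*
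$$\mathrm{KL}(p\,\|\,q(p))\le6\ln(1+N/n)\le6\,\Psi(N,n)/n .$$

*Proof.* Let $a_i=\lfloor\sqrt{np_i}\rfloor$, $w_i=(a_i+1)^2/n$ and $Z=\sum_iw_i$. Set $q(p)=w/Z$. Since $\sum_ia_i\le\sum_ia_i^2\le n$, there are at most $\binom{N+n}{N}$ possible vectors $a$. We have
$$\mathrm{KL}(p\|q(p))=\sum_ip_i\ln(p_i/w_i)+\ln Z.$$

If $N\ge n$, use $p_i\le w_i$ and $Z\le2+2N/n$. The divergence is at most $\ln Z\le2\ln(1+N/n)$.

If $N<n$, apply $\ln u\le u-1$ to both terms. This gives
$$\mathrm{KL}(p\|q(p))\le\sum_i\frac{(w_i-p_i)^2}{w_i}\le4\sum_i(\sqrt{w_i}-\sqrt{p_i})^2\le\frac{4N}n\le6\ln(1+N/n).$$
The last inequality of the lemma follows from (1). ∎

To analyze the second operation, we view the label at several resolutions. For $1\le j\le J$ let $\mathcal Y_j$ be a maximal set of labels at pairwise distance at least $2^{-j}$. Let $\mathcal Y_0$ consist of one arbitrary label. Let $\mathbf y_J$ be a point of $\mathcal Y_J$ nearest to $\mathbf y$, and let $\mathbf y_{j-1}$ be a point of $\mathcal Y_{j-1}$ nearest to $\mathbf y_j$, with ties broken in a fixed order.

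Under the hypothesis of Theorem 4.1, $\mathbf y_J$ is within $\epsilon$ of $\mathbf y$. Replacing $\mathbf y$ by $\mathbf y_J$ therefore changes each regret by at most $2\epsilon$. We assume $\mathbf y=\mathbf y_J$ from now on.

**Lemma 4.5.** *Split a state $S$ into parts $A_1,\dots,A_K$. Let $\Delta_j$ be the mutual information under $\mathcal D_S$ between $\mathbf y_j$ and the part containing $\mathbf x$. For all $1$-Lipschitz $\phi_1,\dots,\phi_K$,*
$$\Bigg(\sum_a\frac{\mathbf{Cov}_{\mathcal D_S}[\mathbb 1_{A_a}(\mathbf x),\phi_a(\mathbf y)]^2}{\mathcal D_S(A_a)}\Bigg)^{1/2}\le\sum_{j=1}^J2^{1-j}\sqrt{2\Delta_j}.$$

*Proof.* Write
$$\phi_a(\mathbf y)=\phi_a(\mathbf y_0)+\sum_{j=1}^J\big(\phi_a(\mathbf y_j)-\phi_a(\mathbf y_{j-1})\big).$$
The first term is constant. The $j$th summand is a function of $\mathbf y_j$, bounded in absolute value by $2^{1-j}$.

Let $\delta_{j,a}$ be the $\ell_1$ distance between the laws of $\mathbf y_j$ under $\mathcal D_{A_a}$ and under $\mathcal D_S$. The $a$th covariance is then at most $\mathcal D_S(A_a)\sum_j2^{1-j}\delta_{j,a}$ in absolute value. Pinsker's inequality gives $\sum_a\mathcal D_S(A_a)\,\delta_{j,a}^2\le2\Delta_j$. The lemma follows from the triangle inequality for the Euclidean norm over $a$. ∎

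*Proof of Theorem 4.1.* Let $p_{x,j}$ be the law of $\mathbf y_j$ given $x$. Round it by Lemma 4.4 with parameter $n_j$. Let $\mathcal S_0$ group together the inputs with the same rounded values at all $J$ scales, so that $\ln|\mathcal S_0|\le\sum_j\Psi_j$.

The rounded distribution is constant on each state of $\mathcal S_0$, and entropy is at most cross-entropy. Hence
$$H(\mathbf y_j\mid\mathcal S_0)-H(\mathbf y_j\mid\mathbf x)\le\mathbf E\,\mathrm{KL}(p_{\mathbf x,j}\|q(p_{\mathbf x,j}))\le\frac{6\Psi_j}{n_j}\le6\cdot4^j\epsilon_j^2\,\Psi_j.\tag{3}$$

Obtain $\mathcal S_{\tau+1}$ from $\mathcal S_\tau$ by splitting every state $S$ into $A$ and $S\setminus A$, where $A$ attains at least half of the supremum in Definition 4.2. By Lemma 4.5,
$$\rho(S)\le\sum_j2^{2-j}\sqrt{2\Delta_j(S)}.\tag{4}$$
The average of $\Delta_j(S)$ over the states of $\mathcal S_\tau$ equals $H(\mathbf y_j\mid\mathcal S_\tau)-H(\mathbf y_j\mid\mathcal S_{\tau+1})$. These differences telescope, and their sum is at most the left side of (3).

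Take $T=\lceil\max_j\Psi_j\rceil$. By (4) and Jensen's inequality,
$$\frac1T\sum_{\tau<T}\ \sum_{S\in\mathcal S_\tau}\mathcal D(S)\rho(S)\le\sum_j2^{2-j}\sqrt{12\cdot4^j\epsilon_j^2\,\Psi_j/T}\le14\epsilon.$$
So some $\mathcal S_\tau$ with $\tau<T$ has average spread at most $14\epsilon$. It is $O(\epsilon)$-sufficient by Lemma 4.3. Finally,
$$\ln|\mathcal S_\tau|\le\sum_j\Psi_j+(T-1)\ln2\le2\sum_j\Psi_j .\qquad∎$$

Lemma 4.3 bounds the regret of a state for all losses at once. The guarantee therefore survives even if each state is evaluated with a different loss.

### 4.3 The upper bounds of Theorem 1.1

We obtain error $O(\epsilon)$ in each case. Dividing $\epsilon$ by a constant, and using (1), gives the stated bounds.

**Part 1.** Take $J=1$ and $\epsilon_1=\epsilon$.

**Part 2.** Here $r^{-d}\le N(r)\le(2/r)^d$ for all $r\le1$. Fix $r=\epsilon^{2/(d+2)}$ and let $b=r^{-d}=r^2/\epsilon^2$. Take
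$$J=\lceil\log_2(1/\epsilon)\rceil,\qquad j^*=\lceil\log_2(1/r)\rceil,\qquad\epsilon_j=\tfrac\epsilon6\,2^{-|j-j^*|/2}.$$
These errors sum to at most $\epsilon$. With $s=j-j^*$, we have $N(2^{-j})=\Theta_d(b\,2^{ds})$ and $n_j=\Theta(b\,2^{|s|-2s})$. The ceiling in $n_j$ is harmless because $2^s\le2r/\epsilon\le2\sqrt b$.

Apply the upper bound in (1), with $a=n_j$ when $s\ge0$ and $a=N(2^{-j})$ when $s<0$. In both cases $\Psi_j=O_d\big(b\,2^{-|s|}(1+|s|)\big)$. Hence $\sum_j\Psi_j=O_d(b)$.

**Part 3.** Take the same $J$, and $\epsilon_j=\epsilon/J$. Then $n_j\le J^2\lceil4^{-j}/\epsilon^2\rceil$ and $2^{-j}\ge\epsilon/2$. By (1), $\Psi_j\le J^2\Lambda(\epsilon/2)$. Sum over $j$. ∎

### 4.4 Compressing a learned omnipredictor

**Corollary 4.6.** *Every $(\mathcal L(\mathcal Y),\mathcal C,\delta)$-omnipredictor $f$ can be turned, by merging its values, into an $(\mathcal L(\mathcal Y),\mathcal C,\delta+\epsilon)$-omnipredictor whose size meets the upper bounds of Theorem 1.1.*

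*Proof.* Apply Theorem 4.1 to the distribution of $(f(\mathbf x),\mathbf y)$. The resulting partition competes with every function of $f(\mathbf x)$, including $k_\ell\circ f$. ∎

In both settings of [1] there are $l$ labels after discretization. Given the probabilities and label distributions of the $M$ states of $f$, the compression takes $2^l\,\mathrm{poly}(M,l,1/\epsilon)$ arithmetic operations.

To see this, note that covariance is linear in $\phi$. So it suffices to try the vertices of the polytope of Lipschitz functions modulo constants, and there are at most $2^l$ of them. For each $\phi$, sort the values of $f$ by decreasing conditional mean of $\phi$. The points $(\mathcal D_S(A),\mathbf{Cov})$ all lie below the polygonal path traced by the prefixes of this order. Since $\{(w,s):s\le\rho\sqrt w\}$ is convex, some prefix is an optimal $A$.

Thus the weak agnostic learner assumed in [1] also suffices to learn omnipredictors of optimal size.

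## 5 Lower bounds for arbitrary post-processing

**Theorem 5.1.** *Let $140\epsilon\le r\le1$. There is a distribution on $[-1,1]^k\times\mathcal Y$, for some $k$, such that every $(\mathcal L(\mathcal Y),\mathcal C,\epsilon)$-omnipredictor for the coordinate functions $\mathcal C=\{x_1,\dots,x_k\}$ has*
$$\ln m=\Omega\big(\Psi(N(r),\lceil r^2/\epsilon^2\rceil)\big).$$

We first treat finite label sets with no metric. Call a loss *simple* if it has the form $-t\phi(y)+\sigma t^2/2$, with $|\phi|\le1$ and $0\le\sigma\le1$. We use one simple loss $\ell_j$ for each coordinate, and write $\mathbf t_j=k_{\ell_j}(f(\mathbf x))$.

### 5.1 Many labels

**Lemma 5.2.** *Let $\mathbf u$ be uniform on $\{\pm1\}^k$, and let $\mathbf z$ be a jointly distributed variable with at most $m$ values. If functions $t_j(\mathbf z)\in[-1,1]$ satisfy $\frac1k\sum_j\mathbf E[t_j(\mathbf z)\mathbf u_j]\ge\beta\ge0$, then $\ln m\ge k\beta^2/2$.*

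*Proof.* By independence of the coordinates, Pinsker's inequality and Cauchy–Schwarz,
$$\ln m\ge\sum_jI(\mathbf u_j;\mathbf z)\ge\frac12\sum_j\mathbf E\big[\mathbf E[\mathbf u_j\mid\mathbf z]^2\big]\ge\frac12\sum_j\mathbf E[t_j(\mathbf z)\mathbf u_j]^2\ge\frac{k\beta^2}2.\qquad∎$$

In the next example each coordinate is a noisy bit of a random codeword for the label. Naming the most likely label takes only $\log l$ bits, so we must show that this message, and every other short one, is of little use.

**Lemma 5.3.** *Let $\eta\le1/4$ and $l\eta^2\ge16$, and put $k=\lfloor\ln(l\eta^2/4)/(4\eta^2)\rfloor$. There is a distribution on $\{\pm1\}^k\times[l]$ for which every $\eta$-omnipredictor for simple losses and coordinate functions has $\ln m\ge k/32$.*

*Proof.* Put $\gamma=2\eta$. For a matrix $V\in\{\pm1\}^{l\times k}$, draw $\mathbf y$ uniformly. Given $\mathbf y=y$, draw independent bits $\mathbf x_j$ with mean $\gamma V_{yj}$. Let $\ell_j(y,t)=-tV_{yj}$. The hypothesis $x_j$ has loss $-\gamma$, so an omnipredictor satisfies
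$$\mathbf E[\mathbf t_jV_{\mathbf yj}]\ge\gamma/2\quad\text{for all }j.\tag{5}$$

Define
$$g_j(x)=\frac1l\sum_{y}V_{yj}\prod_{i=1}^k(1+\gamma V_{yi}x_i).$$
Let $\mathbf u$ be uniform on the cube and let $\mathbf t_j'=k_{\ell_j}(f(\mathbf u))$. Writing out the joint probabilities shows that the left side of (5) equals $\mathbf E[\mathbf t'_j\,g_j(\mathbf u)]$.

Now choose $V$ uniformly at random. For fixed $x$, the value $g_j(x)$ is an average of $l$ independent terms. Each has mean $\gamma x_j$ and second moment $(1+\gamma^2)^k\le e^{\gamma^2k}\le l\gamma^2/16$. So the variance of $g_j(x)$ is at most $\gamma^2/16$, and some $V$ satisfies
$$\frac1k\sum_j\mathbf E\,|g_j(\mathbf u)-\gamma\mathbf u_j|\le\gamma/4.\tag{6}$$
Fix this $V$, which does not depend on $f$. Inequalities (5) and (6) give $\frac1k\sum_j\mathbf E[\mathbf t'_j\mathbf u_j]\ge1/4$. Apply Lemma 5.2 with $\mathbf z=f(\mathbf u)$. ∎

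### 5.2 Few labels

When labels are few, we force the predictor to retain many bits of each coordinate.

**Lemma 5.4.** *Let $k$ be a power of two. There is a distribution on $[-1,1]^k$ with $2k$ labels for which every $\eta$-omnipredictor for simple losses and coordinate functions has*
$$\ln m\ge\frac k2\ln\frac1{35\,\eta\sqrt k}.$$

*Proof.* Let $W$ be a $k\times k$ Hadamard matrix, and let
$$Q=\{x:\|x\|_\infty\le1,\ \|Wx\|_\infty\le\sqrt k\}.$$
This is an intersection of $2k$ symmetric slabs, each of Gaussian measure at least $0.68$. The Gaussian density is at most $(2\pi)^{-k/2}$. By Šidák's inequality, $\mathrm{vol}(Q)\ge(0.68^2\sqrt{2\pi})^k\ge1$.

Draw $\mathbf x$ uniformly from $Q$. Draw a label $(i,s)\in[k]\times\{\pm1\}$ with conditional probability
$$\frac1{2k}\Big(1+\frac{s(Wx)_i}{\sqrt k}\Big).$$
The function $\phi_j(i,s)=sW_{ij}$ has conditional mean $x_j/\sqrt k$. Let $\ell_j(y,t)=-t\phi_j(y)+t^2/(2\sqrt k)$. Given $x$, the expected loss of $t$ exceeds that of $x_j$ by $(t-x_j)^2/(2\sqrt k)$. An omnipredictor therefore satisfies $\mathbf E(\mathbf t_j-\mathbf x_j)^2\le2\eta\sqrt k$ for every $j$.

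Let $h$ denote differential entropy. We have $h(\mathbf x)=\ln\mathrm{vol}(Q)\ge0$. Since Gaussians maximize entropy for a given second moment,
$$h(\mathbf x\mid f(\mathbf x))\le\sum_jh(\mathbf x_j-\mathbf t_j)\le\frac k2\ln(4\pi e\,\eta\sqrt k).$$
The lemma follows from $\ln m\ge I(\mathbf x;f(\mathbf x))$ and $4\pi e<35$. ∎

### 5.3 Arbitrary label spaces

*Proof of Theorem 5.1.* Choose $l=N(r)\ge2$ labels at pairwise distance at least $r$. If $|\phi|\le1$ on these labels, then $r\phi/2$ is $1$-Lipschitz on them. It extends to a $1$-Lipschitz function from $\mathcal Y$ to $[-r/2,r/2]$. So $r/2$ times any simple loss extends to a member of $\mathcal L(\mathcal Y)$.

An $\epsilon$-omnipredictor for $\mathcal L(\mathcal Y)$ is thus an $\eta$-omnipredictor for simple losses, where $\eta=2\epsilon/r\le1/70$. Put $n=\lceil\eta^{-2}\rceil$.

- If $l\eta^2\ge16$, Lemma 5.3 gives $\ln m=\Omega(n\ln(2+l/n))$.
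- Otherwise, let $k$ be the largest power of two that is at most $\min\{l/2,(70\eta)^{-2}\}$. Then $k=\Omega(l)$, and $1/(35\eta\sqrt k)\ge\max\{2,\,1/(35\eta\sqrt l)\}$. Lemma 5.4 gives $\ln m=\Omega(l\ln(2+n/l))$.

By (1), both bounds are $\Omega(\Psi(l,n))$, and $\Psi(l,\lceil r^2/\epsilon^2\rceil)\le4\Psi(l,n)$. ∎

The lower bounds of Theorem 1.1 follow. Take $r=1$ for part 1 and $r=\epsilon^{2/(d+2)}$ for part 2, and maximize over $r$ for part 3.

The losses in this proof are also $1$-Lipschitz in $t$. Continuing them outside $[-1,1]$ with slopes $-1$ and $+1$ gives $(1,0)$-nice losses in the sense of [1]. The lower bounds therefore apply to the loss families of that paper.

## 6 Other losses in the real-valued setting

Throughout this section $\mathcal Y=[0,1]$. Two of the proofs use the following distribution $\mathcal D_k$. Draw $\mathbf x\in\{\pm1\}^k$ and $\mathbf j\in[k]$ uniformly, and set $\mathbf y=c_{\mathbf j}(\mathbf x)$, where
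$$c_j(x)=v_j+\frac{x_j}{4k},\qquad v_j=\frac{2j-1}{2k}.$$

### 6.1 Losses that are convex in the label

The *quantile losses* are $\lambda(y-t)_++(1-\lambda)(t-y)_+$ for $\lambda\in[0,1]$. Up to a function of $y$, they are the inventory losses that motivate [3].

**Theorem 6.1.** *For losses that are convex and $1$-Lipschitz in the label, with any action set on which best responses exist, $\exp(O(\epsilon^{-1/2}))$ states suffice. For quantile losses alone, $\exp(\Omega(\epsilon^{-1/2}))$ states are necessary.*

*Proof.* The upper bound is a direct application of Bronshtein's theorem. The function $G_x(a)=\mathbf E[(\mathbf y-a)_+\mid x]$ is convex and $1$-Lipschitz on $[0,1]$. Group the inputs according to an $\epsilon$-cover of these functions. In a state $S$, each $G_x$ is then within $2\epsilon$ of the state average.

Every convex $1$-Lipschitz $\phi$ can be written as $\phi(0)+\int(y-a)_+\,d\nu(a)$, for a signed measure $\nu$ of total variation at most $3$. So the expected loss of every action, given $x$, is within $6\epsilon$ of its expected loss given $S$. The partition is $12\epsilon$-sufficient.

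For the lower bound, use $\mathcal D_k$ with $k=\lfloor1/(4\sqrt\epsilon)\rfloor$ and $\mathcal C=\{c_1,\dots,c_k\}$. Consider the quantile loss with $\lambda=v_j$. Given $x$, its expectation has slope at most $-1/2k$ to the left of $c_j(x)$, and at least $1/2k$ to the right. An omnipredictor therefore has $\mathbf E|\mathbf t_j-c_j(\mathbf x)|\le2k\epsilon$.

Clip $4k(\mathbf t_j-v_j)$ to $[-1,1]$. The result has expected distance at most $8k^2\epsilon\le1/2$ from $\mathbf x_j$, so its correlation with $\mathbf x_j$ is at least $1/2$. Lemma 5.2 gives $\ln m\ge k/8$. ∎

### 6.2 Losses that are not convex in the action

The next theorem shows that a convex choice from an interval costs as many bits, up to a constant factor, as a choice between two actions.

**Theorem 6.2.** *Consider all losses with $K\ge2$ actions that are $1$-Lipschitz in the label. The worst-case number of states satisfies*
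$$\ln m=\Theta\big(\min\{(\epsilon^{-2}\ln K)^{1/3},\,1/\epsilon\}\big).$$

*Proof. Upper bound.* Let $\kappa=\lceil\log_2K\rceil$. Suppose first that $\kappa\ge1/\epsilon$. Record the conditional CDF at the multiples of $\epsilon$, rounding its values down to multiples of $\epsilon$. By monotonicity there are $\exp(O(1/\epsilon))$ possible records. Distributions with the same record are within earthmover distance $O(\epsilon)$, so this partition is $O(\epsilon)$-sufficient.

If $\kappa<1/\epsilon$, modify the proof of Theorem 4.1. In each state $S$, pick a loss that attains at least half of $\sup_\ell\mathrm{reg}_\ell(S)$. Split $S$ into the sets $A_a$ on which action $a$ is Bayes optimal, breaking ties in a fixed order. A minimum is at most an average, so
$$\mathrm{reg}_\ell(S)\le-\sum_a\mathbf{Cov}_{\mathcal D_S}[\mathbb 1_{A_a}(\mathbf x),\ell(\mathbf y,a)].$$
By Cauchy–Schwarz and Lemma 4.5, inequality (4) now holds with $\sup_\ell\mathrm{reg}_\ell(S)$ in place of $\rho(S)$.

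Use $n_j=\lceil\kappa4^{-j}/\epsilon_j^2\rceil$ and $T=\lceil\max_j\Psi_j/\kappa\rceil$. The factors of $\kappa$ cancel in the error bound, and $(T-1)\ln K\le\max_j\Psi_j$. So again $\ln|\mathcal S|\le2\sum_j\Psi_j$.

Finally, repeat the calculation for part 2 in Section 4.3, with $d=1$, $r=(\epsilon^2/\kappa)^{1/3}$ and $b=1/r=\kappa r^2/\epsilon^2$. It gives $\sum_j\Psi_j=O(b)$.

*Lower bound.* Let $\kappa=\min\{\lfloor\log_2K\rfloor,\lfloor c/\epsilon\rfloor\}$ for a small constant $c$. Put
$$l=\lceil(2/\epsilon\kappa)^{2/3}\rceil,\qquad\eta=2\epsilon\kappa l.$$
Then $l\eta^2\ge16$ and $\eta=\Theta((\epsilon\kappa)^{1/3})\le1/4$. Take $k$, $\gamma$ and $V$ from Lemma 5.3.

The input now consists of $\kappa$ blocks $x^1,\dots,x^\kappa\in\{\pm1\}^k$. Pick a uniform index $\mathbf s\in[\kappa]$. Draw $(\mathbf x^{\mathbf s},\mathbf y)$ as in Lemma 5.3, and draw the other blocks uniformly. The label is $(\mathbf s,\mathbf y)$, and we place the $\kappa l$ labels in $[0,1]$ at spacing $r=1/\kappa l$.

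The actions are the vectors $t\in\{\pm1\}^\kappa$; any spare actions duplicate one of these. The $j$th loss is $-\frac r2\,t^sV_{yj}$, extended to be $1$-Lipschitz on $[0,1]$. The $j$th hypothesis is $(x^1_j,\dots,x^\kappa_j)$, and its loss is $-r\gamma/2$.

Since $2\epsilon/r=\eta$, the change of measure used in Lemma 5.3 gives
$$\frac1\kappa\sum_s\mathbf E[\mathbf t_j'^{\,s}\,g_j(\mathbf u^s)]\ge\gamma/2\quad\text{for every }j.$$
Here $\mathbf u$ is a uniform input and $\mathbf t'_j$ is the action taken on it. Apply (6), and then Lemma 5.2 to all $k\kappa$ bits. We obtain $\ln m\ge k\kappa/32=\Omega(\kappa^{1/3}\epsilon^{-2/3})$. ∎

### 6.3 Limits for multicalibration

For real labels, [1, Definition 5.8] calls a partition $\alpha$-*approximately multicalibrated* for $\mathcal C$ if, for all $c\in\mathcal C$ and all intervals $U\subseteq[0,1]$,
$$\sum_{S\in\mathcal S}\mathcal D(S)\,\big|\mathbf{Cov}_{\mathcal D_S}[c(\mathbf x),\mathbb 1(\mathbf y\in U)]\big|\le\alpha .$$

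**Theorem 6.3.** *Let $\alpha\le1/4$ and $k=\lfloor1/4\alpha\rfloor$. Under $\mathcal D_k$, every partition that is $\alpha$-approximately multicalibrated for the coordinate functions has at least $e^{k/8}$ states.*

*Proof.* For $U=[v_j,j/k]$ we have $\Pr[\mathbf y\in U\mid x]=(1+x_j)/2k$. The covariance of this event with $\mathbf x_j$ in a state $S$ is therefore $\mathbf{Var}_{\mathcal D_S}[\mathbf x_j]/2k$. So the average conditional variance of $\mathbf x_j$ is at most $2k\alpha\le1/2$.

Let $t_j(S)=\mathbf E_{\mathcal D_S}[\mathbf x_j]$. Then $\mathbf E[t_j\mathbf x_j]\ge1/2$ for every $j$, and Lemma 5.2 applies. ∎

By Theorem 1.1, the same distribution has an $\alpha$-omnipredictor for $\mathcal L([0,1])$, against all hypotheses, with only $\exp(O(\alpha^{-2/3}))$ states.
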